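# The exact security of random ensembles against adaptive black-box attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Hsu and Bishop proposed an ensemble classifier with a secret random output code. They stated a security reduction for attackers who make one batch of queries. We prove a reduction for fully adaptive attackers and determine its optimal loss in two regimes. Far from the breaking point, each query multiplies the best success probability by exactly two. Near the breaking point, with $Q=M^{o(1)}$ queries to $M$ classifiers, we compute the exact security exponent. There an attack on the ensemble with threshold $r<1/4$ yields an attack on one random binary classifier with failure rate $2r+(2+o(1))\sqrt{2r(1-2r)Q/(\pi M)}$, and the constant is optimal. The earlier bound, which does not depend on $Q$, is false in general. We also give a modified decoder that does tolerate exponentially many nonadaptive queries, followed by exponentially many adaptive queries near the challenge point.

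## 1 Introduction

A label-only interface does not by itself protect a classifier from adversarial examples. An attacker can train a substitute model on a few rounds of answers [PMG+17], or follow the decision boundary with thousands of adaptive queries [BRB18].

Shi, Hsu and Bishop [SHB19] proposed adding a secret key. Their classifier is an error-correcting output code [DB95] for $N$ classes, with $M$ hidden random columns. It abstains unless some codeword is within relative distance $r$ of the predicted word. Their main theorem concerns an attacker who makes $Q$ nonadaptive queries and succeeds with probability $\epsilon$. It asserts that such an attacker yields a query-free attack on one random binary classifier with failure rate

$$\delta<2\Big(r+\sqrt{\ln(1/\epsilon)/(2M)}\Big),\tag{1}$$

except with probability $4NQ\sqrt{(1-r)/(2\pi Mr)}\,2^{-M(1-H_2(r))}$, where $H_2$ is the binary entropy. Adaptive attacks are treated there only experimentally.

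The closest general theory is adaptive data analysis, with the hidden columns in the role of the sample. Counting transcripts [DFH+15a, BH15] shows that $Q$ queries multiply the success probability by at most $(N+1)^Q$. Yao [Yao26] applies the same count to attacks on private verifiers. In the other direction, the boosting attack [BH15] overfits an exact leaderboard with linearly many queries, and every deterministic mechanism for statistical queries fails after $O(M\log M)$ adaptive queries [CKM+26]. Adding noise raises the budget to about $M^2$ queries [DFH+15b, BNS+16], which is the limit in general [SU15]. Those upper bounds apply to a different, randomized mechanism. None of these results determines the security exponent of the ensemble.

We determine that exponent for the unmodified ensemble and fully adaptive attackers (Theorem 1). The answer does not depend on the number of classes. Near the breaking point, the ensemble withstands more than twice as many queries as a count of one bit per query would certify. The proof has two main ingredients: a sharp inequality for halfspace decision trees in Gaussian space, and an invariance principle for adaptive threshold queries. The factor $2/\pi$ that appears is the familiar efficiency of a one-bit measurement. Kipnis and Duchi [KD19] proved it optimal for adaptive mean estimation when every bit comes from a fresh observation. Here every query concerns the same discrete sample.

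A dependence on $Q$ is unavoidable, because (1) fails even for nonadaptive attackers (Theorem 3). We recover a guarantee of the form (1), with a logarithmic dependence on $Q$ and against a stronger attacker, by changing the decoder (Theorem 4).

## 2 Preliminaries

We use the model of [SHB19]. There is a feature space $\mathcal X\subseteq\mathbb R^d$, a public training set with labels in $\{1,\dots,N\}$, a public binary learner, and a set $\mathcal P$ of allowed perturbations. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $D(\cdot\|\cdot)$ for binary relative entropy in nats.

### 2.1 Threat model

An *instance* consists of this public information and a challenge point $x$ with label $y$. The attacker makes $Q\ge1$ queries to a classifier $F:\mathcal X\to\{1,\dots,N,\omega\}$, where $\omega$ means abstention. A query may be any point of $\mathcal X$ and may depend on all earlier answers. The attacker then outputs $\rho\in\mathcal P$. It *wins with label $t$* if $F(x+\rho)=t\notin\{y,\omega\}$. Its running time is unrestricted.

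### 2.2 Random binary classifiers

For $z\in\{\pm1\}^N$, let $f_z:\mathcal X\to\{\pm1\}$ be the classifier learned after giving class $i$ the label $z_i$. As in [SHB19], we assume $f_{-z}=-f_z$. Let $\mu$ be the uniform distribution of $z$.

**Definition 1 (Failure rate).** For $\rho\in\mathcal P$ and $t\ne y$, let

$$\delta_t(\rho)=\Pr_{z\sim\mu}\big[f_z(x+\rho)=+1\mid z_y=+1,\ z_t=-1\big].$$

An instance is *$\delta$-hard* if $\delta_t(\rho)\ge\delta$ for all $\rho\in\mathcal P$ and all $t\neq y$.

This is the quantity used in the proofs of [SHB19]. Their definition compares $f_z(x+\rho)$ with $f_z(x)$ instead of $z_y$. The two versions differ by at most the conditional error rate at $x$, which is zero in all our examples.

### 2.3 Main construction

**Construction 1 (Random ensemble [SHB19]).** Draw a matrix $Z\in\{\pm1\}^{N\times M}$ with independent columns $Z^1,\dots,Z^M\sim\mu$. On input $q$, find a row of $Z$ nearest to $(f_{Z^1}(q),\dots,f_{Z^M}(q))$ in Hamming distance. Output its index if the distance is less than $rM$. Otherwise output $\omega$.

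We use the notation

$$n(A)=\#\{j:Z^j\in A\},\qquad E_t(q)=\{z:f_z(q)\ne z_t\},\qquad H_t=\{z:z_t\ne z_y\},$$

$$k=\lceil rM\rceil,\qquad s=\delta/2,\qquad \beta(p)=\Pr[\mathrm{Bin}(M,p)<k].$$

The distance to row $t$ is $n(E_t(q))$. The symmetry $f_{-z}=-f_z$ gives

$$\mu\big(E_t(x+\rho)\cap H_t\big)=\delta_t(\rho)/2.\tag{2}$$

### 2.4 The security reduction

**Definition 2 (Advantage).** Given $N,M,r$, let $\mathrm{Adv}(Q,\delta)$ be the supremum, over all instances and all $Q$-query attackers on Construction 1, of the probability of winning with a pair $(\rho,t)$ such that $\delta_t(\rho)\ge\delta$.

Suppose an attacker wins with probability at least $\epsilon$. The reduction runs it against freshly generated ensembles and returns the first winning pair. This takes at most $1/\epsilon$ runs in expectation and makes no query to the binary classifier under attack. The returned pair has failure rate below $\delta$ with probability at least

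$$1-\mathrm{Adv}(Q,\delta)/\epsilon.\tag{3}$$

Conversely, an attack on a $\delta$-hard instance shows that no reduction can guarantee a failure rate below $\delta$.

## 3 Security results

Put $\sigma=\sqrt{r(1-2r)}$. Define the normalized gap and the rate function by

$$\xi=\Big(\frac\delta2-r\Big)\sqrt{\frac MQ},\qquad J(\xi)=\sup_{\lambda\ge0}\Big\{\lambda\xi-\frac{r(1-r)\lambda^2}2-\ln\big(2\Phi(\sigma\lambda)\big)\Big\}.$$

The function $J$ is the upper-tail Cramér rate of $\sigma|g_1|+rg_2$, where $g_1,g_2$ are independent standard normals. It is therefore positive exactly when $\xi>\sigma\sqrt{2/\pi}$.

**Theorem 1.** *Fix $r\in(0,1/4)$, and let $M\to\infty$ with $N/\ln M\to\infty$.*

*(a) Suppose $\xi>0$ is fixed, $\ln(MN)=o(Q)$ and $\ln Q=o(\ln M)$. Then*

$$\mathrm{Adv}(Q,\delta)=\exp\big(-QJ(\xi)+o(Q)\big).$$

*If $\xi<\sigma\sqrt{2/\pi}$, then moreover $\mathrm{Adv}(Q,\delta)\to1$.*

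*(b) Suppose $\xi/\sqrt{\ln(2Q)}\to\infty$, $\limsup\delta<1/2$ and $\ln N=o(M)$. Then*

$$\mathrm{Adv}(Q,\delta)=(1+o(1))\,2^Q\,\beta(\delta/2).$$

*Both lower bounds are attained on $\delta$-hard instances. In (b) the attack is nonadaptive.*

The condition $N/\ln M\to\infty$ is used only for the attacks. In the range of part (a), (3) turns any adaptive attacker with constant success probability into a binary attack with failure rate

$$\delta<2\left(r+(1+o(1))\sqrt{\frac{2r(1-2r)\,Q}{\pi M}}\right).\tag{4}$$

The reduction succeeds with probability $1-o(1)$, and the constant cannot be lowered. Equivalently, the worst-case ensemble breaks at $Q\sim\pi M(\delta/2-r)^2/(2\sigma^2)$ queries. Counting one bit per query would underestimate this by the factor $\pi\ln2\cdot(1-r)/(1-2r)>2.17$. For fixed $\delta\in(2r,1/2)$, part (b) covers every $Q=o(M/\ln M)$.

The upper bound in (b) comes from a refinement of transcript counting that holds for all parameters.

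**Theorem 2.** *Let $r,b\in(0,1/2)$. Put $L=1$ if $b\le1/4$, and $L=\lfloor(1-2b)^{-2}\rfloor$ otherwise. Then*

$$\mathrm{Adv}(Q,\delta)\le(L+1)^Q\big(L\beta(\delta/2)+2N\beta(b)\big).$$

For example, let $\zeta\in(0,1)$ and $\Lambda=Q\ln2+\ln(3N/(\epsilon\zeta))$. Take $b=1/4$ and use $\beta(s)\le e^{-M(s-r)^2/(2s)}$. With probability at least $1-\zeta$, the reduction then achieves failure rate below $2(r+\sqrt{2r\Lambda/M}+2\Lambda/M)$, provided this number is at most $1/2$.

The next result allows $r$ to tend to zero, as recommended in [SHB19].

**Theorem 3.** *For all $\delta,\eta\in(0,1)$ there is a constant $C$ with the following property. Let $M\to\infty$ with $r\le1/5$, $rM\to\infty$, $N/\ln M\to\infty$ and $\ln N=o(M)$. For large $M$, there is a $\delta$-hard instance on which $\lceil CM/r\rceil$ nonadaptive queries suffice to win with probability at least $1-\eta$.*

Taking $\delta=0.9$ and $\eta=0.1$ contradicts (1). The gap in [SHB19] is in the first lemma of the appendix, which treats the predicted word as independent of the rows of $Z$. In fact, when $\mu(E_t(q))=r$, a single column can decide the answer with probability of order $M^{-1/2}$.

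An exponential query budget can be recovered with the same trained classifiers and a different decoder.

**Construction 2 (Guarded ensemble).** Let $M$ be even and $\gamma>0$. Let $F^0$ be Construction 1 on the first $M/2$ columns. For $t'\ne t$, let

$$G_{t't}(q)=\#\{j>M/2:\ Z_{t'j}=+1,\ Z_{tj}=-1,\ f_{Z^j}(q)=+1\}.$$

Set $F'(q)=t$ if $F^0(q)=t$ and $G_{t't}(q)<(r+2\gamma)M/4$ for every $t'\ne t$. Otherwise set $F'(q)=\omega$.

**Theorem 4.** *For every fixed $q$, we have $\Pr[F'(q)\ne F^0(q)]\le N^2e^{-\gamma^2M/4}$.*

*Suppose an attacker makes $Q$ queries to $F'$: first one nonadaptive batch of arbitrary points, then adaptive "local" queries in $x+\mathcal P$. Count its output as one more local query. Except with probability $(Q+1)N^2e^{-\gamma^2M/4}$, the first local query $x+\rho$ that receives a label $t\notin\{y,\omega\}$, if there is one, satisfies $\delta_t(\rho)<2(r+3\gamma)$.*

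Let the reduction return this first pair from its winning run. With probability at least $1-\zeta$, it achieves

$$\delta<2\Big(r+6\sqrt{\ln\big((Q+1)N^2/(\epsilon\zeta)\big)/M}\Big)$$

for the corresponding choice of $\gamma$. Checking one half of a sample against the other resembles the reusable holdout [DFH+15a]. The local queries are handled by the one-sided form of the guard: accepting $y$ uses only guard columns with $Z_{yj}=-1$, while those with $Z_{yj}=+1$ block every other label.

We now outline the proof of Theorem 1(a). Full proofs are in Appendix A. Each query has only one plausible label, so an attacker is a binary tree of tests $n(A)<k$ (Lemma 1). With Gaussian counts these are halfspace tests, for which Lemma 2 gives the exact answer. A central limit theorem does not justify this replacement, because an adaptive attacker can keep its counts arbitrarily close to $k$. Lemma 4 shows that such near-ties are almost all linear consequences of a few others, so they can be replaced by $o(Q)$ bits of advice. The matching attack builds its perturbation from the binary expansion of $\delta$, in the manner of bold play in gambling [DS65].

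## 4 Discussion

Theorem 1 gives the exact worst-case value of adaptive queries against a secret output code. The learners in the lower bounds are artificial. They limit what the security assumption alone can imply, and they do not show that the networks tested in [SHB19] are vulnerable.

Three cases are left open. The sharp results assume a fixed $r<1/4$, while Theorem 2 covers all $r<1/2$. We have not proved that the constant in (4) persists for every $Q=o(M)$. Finally, Theorem 4 does not cover adaptive queries outside $x+\mathcal P$.

## A Proofs

The cited results that we use are stated in Appendix B.

### A.1 Upper bounds

We fix the attacker's coins and assume that it makes exactly $Q$ queries. In this subsection we append to each column an independent uniform variable in $[0,1]$, so that $\mu$ has no atoms.

A *count tree* is a binary decision tree. Each internal node holds a set $A$ and tests whether $n(A)<k$. Each leaf $\ell$ holds a set $B_\ell$. The tree *wins* if $n(B_\ell)<k$ at the leaf reached.

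**Lemma 1.** *The bound of Theorem 2 holds. Also $\mathrm{Adv}(Q,\delta)\le Np^*+2^{Q+1}N\beta(1/4)$. Here $p^*$ is the supremum, over $t\ne y$, of the winning probabilities of depth-$Q$ count trees whose leaf sets are subsets of $H_t$ of measure $s$.*

*Proof.* For any $q$, at most $L$ labels satisfy $\mu(E_t(q))<b$. For $b\le1/4$ this follows from

$$\mu(E_t(q))+\mu(E_{t'}(q))\ge\mu(z_t\ne z_{t'})=1/2.$$

For larger $b$ it follows from Bessel's inequality, since $1-2\mu(E_t(q))=\mathbb E[f_z(q)z_t]$ and the functions $z_t$ are orthonormal.

Assign to each $q$ a nonempty list of at most $L$ labels that includes all of these. Say that $q$ is *surprising* if some unlisted $t$ has $n(E_t(q))<k$. For fixed $q$, this has probability at most $N\beta(b)$.

The transcripts whose answers are all listed labels or $\omega$ form a tree. It has at most $(L+1)^Q$ leaves and $2(L+1)^Q$ nodes, and each node determines one query or output point. Except with probability $2(L+1)^QN\beta(b)$, none of these points is surprising, and then the run stays in this tree. By (2), each leaf and each listed label with failure rate at least $\delta$ contributes at most $\beta(s)$. This proves Theorem 2.

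Now take $b=1/4$. At an unsurprising point $q$ with listed label $t'$, the answer is determined by the test $n(E_{t'}(q))<k$. Fix the winning label $t$. At each leaf whose output has $\delta_t(\rho)\ge\delta$, use (2) to choose $B_\ell\subseteq E_t(x+\rho)\cap H_t$ of measure $s$. At the other leaves choose any subset of $H_t$ of measure $s$. A union bound over $t$ finishes the proof. ∎

The next lemma solves the Gaussian problem. Equality holds for the tree that reads the signs of $Q$ coordinates, with the corresponding $v_\ell\in\{\pm a\}^Q$.

**Lemma 2.** *Let $\theta$ be a standard Gaussian vector in a Euclidean space. Let $P_\ell$ be the leaf cells of a decision tree of depth at most $Q$ whose nodes test membership in halfspaces. If the vectors $v_\ell$ lie in a ball of radius $a\sqrt Q$, where $a>0$, then*

$$\sum_\ell\Pr[\theta+v_\ell\in P_\ell]\le(2\Phi(a))^Q.$$

*Proof.* By translating the tree, we may assume that the ball is centered at $0$. Let $g$ be a standard normal variable, $\psi=\phi/\Phi$ and $\kappa=\psi(a)/a$. The function $\psi$ is positive and decreasing. The function $c+\psi(c)$ is increasing, because its derivative is $\mathrm{Var}(g\mid g<c)$. Define

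$$U(b)=\max_{\lambda}\,e^{-\kappa\lambda^2/2}\,\Phi(b+\lambda).$$

We first show that

$$U(b)+U(-b)\le2U(0).\tag{5}$$

The maximizer is $\lambda=c-b$, where $c=c(b)$ is the unique solution of $\kappa(c-b)=\psi(c)$. This solution is smooth and increasing in $b$, and $c(0)=a$. Differentiation gives

$$U'(b)=(2\pi)^{-1/2}\exp\Big(-\tfrac12\big(c^2+\psi(c)^2/\kappa\big)\Big).$$

For $b>0$, write $c_\pm=c(\pm b)$ and $\psi_\pm=\psi(c_\pm)$. Adding the two defining equations gives $\kappa(c_++c_-)=\psi_++\psi_-$. Hence

$$\Big(c_+^2+\frac{\psi_+^2}\kappa\Big)-\Big(c_-^2+\frac{\psi_-^2}\kappa\Big)=\frac{\psi_++\psi_-}\kappa\,\big(c_++\psi_+-c_--\psi_-\big)\ge0.$$

So $U'(b)\le U'(-b)$, which proves (5).

Next define the potential

$$\mathcal V(P)=\sup_v e^{-\kappa|v|^2/2}\Pr[\theta+v\in P]=\sup_v e^{-(1+\kappa)|v|^2/2}\,\mathbb E\big[e^{\langle v,\theta\rangle}1_P(\theta)\big].$$

We claim that if a convex set $P$ is split into $P'$ and $P''$, then

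$$\mathcal V(P')+\mathcal V(P'')\le2U(0)\,\mathcal V(P).\tag{6}$$

Since $2U(0)\ge1$, we may assume that both parts have positive measure. The supremum for $P$ is attained at some $v_*$. Let $X$ have the law of $\theta+v_*$ conditioned to lie in $P$. The first-order condition at $v_*$ is $\mathbb EX=(1+\kappa)v_*$. Substituting $v_*+v$ for $v$ therefore gives

$$\mathcal V(P')=\mathcal V(P)\,\sup_v e^{-(1+\kappa)|v|^2/2}\,\mathbb E\big[e^{\langle v,X-\mathbb EX\rangle}1_{P'}(X)\big].$$

Write $\Pr[X\in P']=\Phi(b)$ and $\lambda=|v|$. Hargé's inequality (Lemma 6) yields

$$\begin{aligned}\mathbb E\big[e^{\langle v,X-\mathbb EX\rangle}1_{P'}(X)\big]&\le e^{-\lambda b}\Phi(b)+\mathbb E\big(e^{\langle v,X-\mathbb EX\rangle}-e^{-\lambda b}\big)_+\\&\le e^{-\lambda b}\Phi(b)+\mathbb E\big(e^{\lambda g}-e^{-\lambda b}\big)_+\\&=e^{\lambda^2/2}\,\Phi(b+\lambda).\end{aligned}$$

Thus $\mathcal V(P')\le U(b)\mathcal V(P)$. In the same way $\mathcal V(P'')\le U(-b)\mathcal V(P)$, and (5) gives (6).

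All cells of the tree are convex, and the whole space has potential $1$. So $\sum_\ell\mathcal V(P_\ell)\le(2U(0))^Q$. The lemma follows because $\Pr[\theta+v_\ell\in P_\ell]\le e^{\kappa a^2Q/2}\mathcal V(P_\ell)$ and $U(0)=e^{-\kappa a^2/2}\Phi(a)$. ∎

To control near-ties we need a Halász-type bound. Its last step is the disjoint-bases argument of [FJZ18, Theorem 1.11].

**Lemma 3.** *Let $2h\le m\le M$. Suppose that for each $i\le h$, the function $1_{A_i}$ differs from every linear combination of $1,1_{A_1},\dots,1_{A_{i-1}}$ on a set of measure greater than $m/M$. Then $(n(A_1),\dots,n(A_h))$ takes any given value with probability at most*

$$\lfloor m/(2h)\rfloor^{-h/2}+e^{-m/8}.$$

*Proof.* Let $G=(1_{A_1},\dots,1_{A_h})$. For $v\neq0$, the function $\langle v,G\rangle$ takes any given value with probability at most $1-m/M$. To see this, apply the hypothesis to the last nonzero coordinate of $v$.

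Generate $Z^j$ by using a fair coin to choose between two independent samples $X_j,X'_j\sim\mu$. The vector $D_j=G(X'_j)-G(X_j)$ avoids any given proper subspace with probability at least $m/M$. Scan $D_1,\dots,D_M$ and greedily build one basis of $\mathbb R^h$ after another. The number of vectors kept stochastically dominates $\mathrm{Bin}(M,m/M)$. So, except with probability $e^{-m/8}$, we obtain $b=\lfloor m/(2h)\rfloor$ disjoint bases.

Condition on such samples. By Fourier inversion, the probability over the coins of any given value is at most

$$\int_{[0,1]^h}\prod_j|\cos\pi\langle v,D_j\rangle|\,dv.$$

Discard the factors outside the bases and apply Hölder's inequality across the $b$ bases. A nonsingular integer matrix preserves the uniform measure on the torus. The integral is therefore at most $\big(\int_0^1|\cos\pi v|^b\,dv\big)^h\le b^{-h/2}$. ∎

The *Gaussian run* of a count tree replaces $n$ by

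$$\tilde n(A)=M\mu(A)+\sqrt M\,\langle1_A-\mu(A),\theta\rangle.$$

Here $\theta$ is standard Gaussian in a finite-dimensional subspace of $L^2(\mu)$ containing the functions in use. The families $n$ and $\tilde n$ have the same means and covariances.

**Lemma 4 (Invariance).** *Let $K$ be a sufficiently large integer, let $Q$ be sufficiently large in terms of $K$, and suppose $W:=Q^{K^K}\le M$. Fix a family $\mathcal B$ of sets. Suppose that for every count tree of depth at most $Q$ with leaf sets in $\mathcal B$, the Gaussian run ends with $\tilde n(B_\ell)<k+W$ with probability at most $\Gamma$. Then every such tree $\mathcal T$ wins with probability at most*

$$e^{4Q/\sqrt K}\,\Gamma+e^{-Q\sqrt K/10}.$$

*Proof.* Pad $\mathcal T$ so that all paths have length $Q$. Given $Z$, let $A_1,\dots,A_Q$ be the sets on its path, and let $o_i=n(A_i)-k$ be their offsets.

The $K$ intervals $(u,u^K]$ with $u\in\{Q,Q^K,\dots,Q^{K^{K-1}}\}$ are disjoint. Choose the least such $u$ whose interval contains at most $Q/K$ of the numbers $|o_i|$. Put $w=u^K$ and $m=\sqrt w$.

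Classify the queries in order. Query $i$ is *dependent* if $\mu(1_{A_i}\ne g)\le m/M$ for some linear combination $g$ of $1$ and the indicators of the earlier pivots. In that case choose $g$ and its coefficients by a fixed rule depending only on $u$, $A_i$ and those pivots. A query that is not dependent is

- a *pivot* if $|o_i|\le u$;
- *intermediate* if $u<|o_i|\le w$;
- *loose* if $|o_i|>w$.

*Step 1: there are few pivots.* Let $h=\lceil Q/(\sqrt K\ln u)\rceil$, so that $h\le Q\le u$. If there are $h$ pivots, the first $h$ satisfy the hypothesis of Lemma 3. There are at most $K4^Q$ choices of a scale, a leaf and a set of positions on its path. For each choice satisfying that hypothesis, all $h$ offsets lie in $[-u,u]$ with probability at most

$$(2u+1)^h\big(\lfloor m/(2h)\rfloor^{-h/2}+e^{-m/8}\big)\le u^{h(3-K/4)}+u^{2Q}e^{-m/8}\le2e^{-Q\sqrt K/8}.$$

Here we used $2u+1\le u^2$, $\lfloor m/(2h)\rfloor\ge u^{K/2-2}$ and $K\ge24$. For large $K$, there are thus fewer than $h$ pivots except with probability $e^{-Q\sqrt K/9}$.

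*Step 2: the advice is short.* For a run with fewer than $h$ pivots, its *advice* lists $u$, the positions and offsets of the pivots, and the positions and answers of the intermediate queries. For each $u$, the pivot data take at most

$$(1+Q(2u+1))^{h-1}\le u^{3(h-1)}\le e^{3Q/\sqrt K}$$

values. The intermediate data take at most $(2eK)^{Q/K}$ values. Hence there are at most $e^{4Q/\sqrt K}$ advice strings.

*Step 3: prune the tree.* Fix an advice string. For any sequence $Y$ of $M$ columns, define a subtree $\mathcal T_Y$ from the root downward, as follows.

- At a position listed in the advice, keep only the prescribed branch.
- At an unlisted node $A$ that is dependent on the listed pivots above it, write $g=c_0+\sum_i c_i1_{A_i}$. Using the listed offsets, compute
$$c_0M+\sum_ic_i(k+o_i)+\sum_j(1_A-g)(Y^j).$$
Keep only the branch that this count would select.
- At any other node, keep both branches. Call such a node *free*.

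After contracting the forced edges, $\mathcal T_Y$ is a count tree of depth at most $Q$ with leaf sets in $\mathcal B$.

Fix a leaf $\ell$ of $\mathcal T$. The types of the nodes on its path are determined by the advice and $\ell$. Let $R$ be the union of the sets $\{1_A\ne g\}$ over the unlisted dependent nodes on this path. Then $\mu(R)\le Qm/M<1$. Whether $\ell\in\mathcal T_Y$ depends only on the entries of $Y$ that lie in $R$.

For $0\le c\le w$, let $O_\ell(c)$ be the following condition on counts. At each free node above $\ell$, the count is on the side of $k$ leading to $\ell$, at distance more than $w-c$ from $k$. In addition, the count of $B_\ell$ is less than $k+c$.

Suppose $Z$ has the fixed advice and wins at $\ell$. Then the counts computed above with $Y=Z$ are exact, and the free nodes are loose. So $\ell\in\mathcal T_Z$ and $Z$ satisfies $O_\ell(0)$.

*Step 4: decouple the two conditions.* Draw independent $Y^j,Y'^j\sim\mu$ and $X^j\sim\mu(\cdot\mid R^c)$. Set $Z^j=Y^j$ if $Y^j\in R$, and $Z^j=X^j$ otherwise. Define $Z'$ in the same way from $Y'$ and $X$. Then:

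- both $Z$ and $Z'$ have law $\mu^M$;
- $Z'$ is independent of $Y$;
- $\ell\in\mathcal T_Z$ exactly when $\ell\in\mathcal T_Y$.

Except with probability $e^{-2Qm/3}\le e^{-Q^2}$, the sequences $Z$ and $Z'$ differ in at most $4Qm\le w/2$ places. Therefore

$$\Pr[\ell\in\mathcal T_Z,\ Z\text{ satisfies }O_\ell(0)]\le\Pr[\ell\in\mathcal T_Y]\,\Pr[Z'\text{ satisfies }O_\ell(w/2)]+e^{-Q^2}.$$

The last condition involves at most $Q+1$ counts. Their centered vector is a sum of independent vectors of norm at most $\sqrt{Q+1}$. Since $w\ge Q^K$, Lemma 7 couples these counts to their Gaussian versions within distance $w/2$, except with probability $e^{-Q^2}$. The right side is thus at most

$$\Pr[\ell\in\mathcal T_Y]\,\Pr[\tilde n\text{ satisfies }O_\ell(w)]+2e^{-Q^2}.$$

For fixed $Y$ and $\ell\in\mathcal T_Y$, the condition $O_\ell(w)$ forces the Gaussian run of $\mathcal T_Y$ to end at $\ell$ with $\tilde n(B_\ell)<k+W$. Summing the last display over $\ell$ therefore gives at most $\Gamma+2^{Q+1}e^{-Q^2}$. Sum over the advice strings and add the error from Step 1. ∎

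**Proof of the upper bounds in Theorem 1.** In (b), Lemma 5 gives $N\beta(1/4)=o(\beta(s))$. So Theorem 2 with $b=1/4$ suffices.

For (a), fix $t\ne y$, a large $K$ and $\lambda>0$. Let $\mathcal B$ consist of the subsets of $H_t$ of measure $s$. Eventually $W\le\sqrt M$. Consider a count tree of depth at most $Q$ with leaf sets in $\mathcal B$, and put

$$v_\ell=\lambda\sqrt Q\,(s-1_{B_\ell}),\qquad v_0=\lambda\sqrt Q\,(s-\delta1_{H_t}).$$

In $L^2(\mu)$ we have $|v_\ell|^2=\lambda^2Qs(1-s)$ and $|v_\ell-v_0|^2=\lambda^2Qs(1-2s)$.

The event $\tilde n(B_\ell)<k+W$ implies $\langle v_\ell,\theta\rangle\ge\lambda\xi Q-2\lambda\sqrt Q$. For the cell $P_\ell$ of leaf $\ell$,

$$\mathbb E[e^{\langle v_\ell,\theta\rangle}1_{P_\ell}(\theta)]=e^{|v_\ell|^2/2}\Pr[\theta+v_\ell\in P_\ell].$$

By Markov's inequality and Lemma 2, we may take

$$\Gamma=\exp\Big(-\lambda\xi Q+2\lambda\sqrt Q+\tfrac12\lambda^2Qs(1-s)\Big)\Big(2\Phi\big(\lambda\sqrt{s(1-2s)}\big)\Big)^Q.$$

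Now $s\to r$, $N=e^{o(Q)}$ and $\beta(1/4)=e^{-\Omega(M)}$. Apply Lemmas 1 and 4 and optimize over $\lambda$. This gives

$$\limsup Q^{-1}\ln\mathrm{Adv}(Q,\delta)\le\max\{4/\sqrt K-J(\xi),\ -\sqrt K/10\}.$$

Let $K\to\infty$. ∎

### A.2 Attacks

All three attacks use the same instance. Fix $t\ne y$ and write $H=H_t$. Call a set $A\subseteq\{\pm1\}^N$ *even* if $A=-A$. Call an even set *admissible* if $A\subseteq H$ and $\mu(A)\ge s$.

Let $\mathcal X=\mathbb R^d$, and let $\mathcal P$ be an $\ell_\infty$ ball about $0$. Take one training point $x_i$ for each class $i$, with $x_y=x$ and the others outside $x+\mathcal P$. Choose a further distinct point $q_A$ for each even $A$, lying in $x+\mathcal P$ exactly when $A$ is admissible. Let the learner return

$$f_z(x_i)=z_i,\qquad f_z(q_A)=(-1)^{1_A(z)}z_t,\qquad f_z(q)=z_y\ \text{ for all other }q.$$

Then $f_{-z}=-f_z$ and $E_t(q_A)=A$. For admissible $A$, we have $f_z(q_A)\neq z_y$ only on $H\setminus A$, which has measure at most $(1-\delta)/2$. So the failure rate is at least $\delta$ for every target label, and the instance is $\delta$-hard.

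Suppose every other row of $Z$ is at distance at least $2rM$ from row $t$. Then, for all even $A$, we have $F(q_A)=t$ exactly when $n(A)<k$. Convexity gives $D(2r\|1/2)\ge D(r\|1/4)$, so this separation fails with probability at most

$$\tau:=Ne^{-MD(r\|1/4)}.$$

At an additive cost of $\tau$, it therefore suffices to construct count trees with even queries and admissible leaves.

The products $z_yz_i$ for $i\notin\{y,t\}$ are even functions. They are independent fair signs, independent of $H$. Let $\nu=\lceil4\log_2M\rceil$. From $\nu$ of these signs we form a *grid variable*, uniform on $\{0,1,\dots,2^\nu-1\}/2^\nu$. Since $N/\ln M\to\infty$, any fixed number of independent grid variables and signs is available.

**Proof of the lower bound in Theorem 1(a).** Let $d_l$ be the fractional part of $2^l\delta$, and let $c_l=\min(d_l,1-d_l)$. As $\delta\to2r$, the number $c_l$ tends to $\bar c_l=\mathrm{dist}(2^{l+1}r,\mathbb Z)$. We have the identity

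$$d_l(1-d_l)=c_l^2+\tfrac12d_{l+1}(1-d_{l+1}).$$

Applied with $2r$ in place of $\delta$, it shows that

$$\sigma_T^2:=\sum_{l<T}2^{-l-1}\bar c_l^{\,2}\longrightarrow\sigma^2\qquad(T\to\infty).$$

Fix $T\geq 1$. If some $\bar c_l$ vanishes, so do all later ones, and we may assume that $\bar c_l>0$ for $l<T$. Choose integers

$$Q_l\sim Q\,2^{-l-1}\bar c_l^{\,2}/\sigma_T^2\qquad\text{with}\qquad\sum_{l<T}Q_l\le Q-T\lceil2/r\rceil\nu.$$

This is possible because $\ln M=o(Q)$.

*The strategy.* Start with $S_0=H$ and $B_0=\emptyset$. In phase $l<T$, use a fresh grid variable to cut $S_l$ into $Q_l$ cells of asymptotically equal measure. Use a fresh sign to split each cell $i$ into halves $C_i^+$ and $C_i^-$. Let $\Delta_{li}=n(C_i^+)-n(C_i^-)$. In each cell select the half containing fewer columns, taking $C_i^-$ in a tie. Let $L_l$ be the union of the selected halves.

- If $d_l<1/2$, set $B_{l+1}=B_l$ and $S_{l+1}=L_l$.
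- Otherwise set $B_{l+1}=B_l\cup L_l$ and $S_{l+1}=S_l\setminus L_l$.

In both cases, the function $1_{B_l}+d_l1_{S_l}$ changes by $c_l(1_{L_l}-1_{S_l\setminus L_l})$. Its $\mu$-mean thus stays equal to $s$, while its sum over the columns decreases by $c_l\sum_i|\Delta_{li}|$.

Finally, output $B=B_T\cup(S_T\cap\{V<d_T\})$ for a fresh grid variable $V$. This set is admissible whichever halves were selected. Conditionally on the earlier phases, with probability $1-o(1)$,

$$n(B)=\delta\,n(H)-\sum_{l<T}c_l\sum_i|\Delta_{li}|+o(\sqrt{QM}).\tag{7}$$

*The probability of success.* Let $\Psi(v)=\ln\mathbb Ee^{v|g|}=v^2/2+\ln(2\Phi(v))$ and $I(a)=\sup_{v\ge0}(va-\Psi(v))$. Fix $a_1,a_2\ge0$ with $\sigma_Ta_1+ra_2>\xi$.

First require $n(H)=\lfloor(M-a_2\sqrt{QM})/2\rfloor$. By Stirling's formula, this has probability $e^{-Qa_2^2/2-o(Q)}$.

Expose the phases in order, maintaining $n(S_l)=2^{-l-1}M+O(M^{3/4})$. Given the past, the cell counts $n_{li}$ are binomial with means $M^{1-o(1)}$. With probability $1-o(1)$, they all equal $(1+o(1))2^{-l-1}M/Q_l$.

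Given the cell memberships, the $\Delta_{li}$ are independent sums of $n_{li}$ fair signs. By the central limit theorem and Hoeffding's inequality, the logarithmic moment generating functions of $|\Delta_{li}|/\sqrt{n_{li}}$ tend to $\Psi$. The convergence is uniform in $i$ and in the conditioning. Lemma 8 shows that

$$\sum_i|\Delta_{li}|/\sqrt{n_{li}}>a_1Q_l\tag{8}$$

has conditional probability at least $e^{-Q_lI(a_1)-o(Q)}$.

A union bound over sign patterns shows that $\sum_i|\Delta_{li}|>M^{3/4}$ has probability at most $2^Qe^{-\sqrt M/2}$, which is negligible in comparison. Excluding this event maintains the estimate for $n(S_{l+1})$.

Since $c_l\sqrt{n_{li}}\sim\sigma_T\sqrt{M/Q}$, equations (7) and (8) give

$$n(B)\le sM-(ra_2+\sigma_Ta_1-o(1))\sqrt{QM}<rM.$$

All the required events hold together with probability at least $\exp\big(-Q(I(a_1)+a_2^2/2)-o(Q)\big)$.

*Implementing the comparisons.* Let $V_*$ be one more grid variable. Its values on the $M$ columns are distinct with probability $1-o(1)$, independently of the events above. In each phase, divide the cells into $\lceil2/r\rceil$ groups of nearly equal size. On the events above, each group contains fewer than $k$ columns.

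For one group, let $D^+$ and $D^-$ be the unions of its halves $C_i^+$ and $C_i^-$. Put

$$A(v)=D^-\cup\big(\{V_*<v\}\setminus D^+\big).$$

As $v$ moves along the grid from $0$ to $1$, the count $n(A(v))$ rises from below $k$ to at least $k$, in steps of at most one. Binary search with $\nu$ queries finds $v$ with $n(A(v))=k$. The single query $(A(v)\setminus C_i^-)\cup C_i^+$ then decides whether $\Delta_{li}<0$. The whole strategy uses at most $Q$ queries.

*Choosing the parameters.* Suppose $\xi\ge\sigma\sqrt{2/\pi}$. We have $J(\xi)=\sup_{\lambda\ge0}\{\lambda\xi-r^2\lambda^2/2-\Psi(\sigma\lambda)\}$, and the maximizer satisfies $\xi=r^2\lambda+\sigma\Psi'(\sigma\lambda)$. Take $a_1=\Psi'(\sigma\lambda)$ and $a_2=r\lambda+\eta$ with $\eta>0$. Take $T$ large enough that $\sigma_Ta_1+ra_2>\xi$. As $\eta\to0$,

$$I(a_1)+a_2^2/2\longrightarrow\sigma\lambda a_1-\Psi(\sigma\lambda)+r^2\lambda^2/2=J(\xi).$$

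Suppose instead that $\xi<\sigma\sqrt{2/\pi}$. Take $a_2=0$, and choose $a_1<\sqrt{2/\pi}$ and $T$ with $\sigma_Ta_1>\xi$. Replace the first requirement by $|n(H)-M/2|\le Q^{1/4}\sqrt M$. By Chebyshev's inequality, this event and (8) now hold with probability $1-o(1)$. ∎

The two nonadaptive attacks use the same queries. Evaluate a uniformly random polynomial of degree at most $3$ over $\mathbb F_{2^\nu}$ at $Q$ distinct points. This produces $4$-wise independent grid variables $V_1,\dots,V_Q$ from $4\nu$ signs. In both applications $Q\le M^2$ for large $M$, so there are enough points. Query the sets $A_i=\{V_i<r\}$, which have a common measure $p\in[r,r+M^{-4}]$. Put

$$\chi_i=\frac{1_{A_i}-p}{\sqrt{p(1-p)}}.$$

Record $\hat\alpha_i=+1$ if $n(A_i)<k$, and $\hat\alpha_i=-1$ otherwise.

**Proof of the lower bound in Theorem 1(b).** The constants $c,c',c''>0$ below depend only on $r$. Let $\chi_0=1$. For $X=\sum_{i=0}^Qa_i\chi_i$, four-wise independence gives $\mathbb EX^2=|a|^2$ and $\mathbb EX^4=O_r(|a|^4)$. Hölder's inequality then gives $\mathbb E|X|\ge c|a|$.

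Consider the vectors $(\mathbb E\varphi\chi_i)_{i=0}^Q$, where $\varphi$ ranges over functions of $V_1,\dots,V_Q$ with $|\varphi|\le1$. They form a compact convex set with support function $a\mapsto\mathbb E|X|$. This set therefore contains the ball of radius $c$. So for each $\alpha\in\{\pm1\}^Q$ there is such a function $\varphi_\alpha$ with

$$\mathbb E\varphi_\alpha=0,\qquad\mathbb E\varphi_\alpha\chi_i=c\alpha_i/\sqrt Q\quad(1\le i\le Q).$$

With a fresh grid variable $V$, define $B_\alpha=H\cap\{V<\delta(1+\varphi_\alpha)\}$. Since $\delta<1/2$, its measure $s_\alpha$ lies in $[s,s+M^{-4}]$, so it is admissible. Also $\alpha_i\,\mathrm{Cov}(1_{A_i},1_{B_\alpha})\ge c'/\sqrt Q$. The attacker outputs $B_{\hat\alpha}$.

Fix $\alpha$. Condition on the set of indices of the columns lying in $B_\alpha$, and suppose $n(B_\alpha)<k$. The columns remain independent, and the conditional mean of $n(A_i)$ is

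$$Mp-\big(Ms_\alpha-n(B_\alpha)\big)\frac{\mathrm{Cov}(1_{A_i},1_{B_\alpha})}{s_\alpha(1-s_\alpha)}.$$

Here $Ms_\alpha-n(B_\alpha)\ge\xi\sqrt{QM}$. So the mean lies on the side of $rM$ prescribed by $\alpha_i$, at distance at least $c''\xi\sqrt M$. By Hoeffding's inequality, $\hat\alpha=\alpha$ except with conditional probability $Qe^{-2(c''\xi)^2}=o(1)$.

The events $\{\hat\alpha=\alpha\}$ are disjoint. Also $\beta(s_\alpha)=(1-o(1))\beta(s)$, by comparing binomial terms. The success probability is therefore at least $(1-o(1))2^Q\beta(s)-\tau$. Finally, $\tau=o(\beta(s))$ by Lemma 5. ∎

**Proof of Theorem 3.** Let $C=\max\{16/(1-\delta),\,8/\eta\}$ and $Q=\lceil CM/r\rceil$. Define

$$S_\alpha=Q^{-1/2}\sum_{i=1}^Q\alpha_i\chi_i,\qquad B_\alpha=H\cap\{S_\alpha>-\sqrt C/4\}.$$

For fixed $\alpha$, the function $S_\alpha$ has mean $0$ and variance $1$, and is independent of $H$. So $B_\alpha$ is admissible by Chebyshev's inequality. The attacker outputs $B_{\hat\alpha}$.

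Fix a column $j$. The term $\hat\alpha_i\chi_i(Z^j)$ depends only on $V_i(Z^1),\dots,V_i(Z^M)$. These terms are therefore pairwise independent over $i$, and each has second moment $1$. By symmetry among the columns and the central limit theorem, which applies since $rM\to\infty$,

$$\mathbb E[\hat\alpha_i\chi_i(Z^j)]=\frac{\mathbb E[\hat\alpha_i(n(A_i)-Mp)]}{M\sqrt{p(1-p)}}=-(1+o(1))\sqrt{\frac2{\pi M}}.$$

For large $M$, the variable $S_{\hat\alpha}(Z^j)$ thus has mean at most $-\frac34\sqrt{C/r}$ and variance at most $1$. Chebyshev's inequality gives $\Pr[Z^j\in B_{\hat\alpha}]\le4r/C$. Markov's inequality then gives $\Pr[n(B_{\hat\alpha})\ge rM]\le4/C\le\eta/2$. Since $r\le1/5$, we also have $\tau\to0$. ∎

### A.3 The guarded ensemble

**Proof of Theorem 4.** Fix $q$ and $t$. If $\mu(E_t(q))\ge r+\gamma$, then $F^0(q)=t$ has probability at most $e^{-\gamma^2M}$. Otherwise each $G_{t't}(q)$ is binomial with $M/2$ trials. By the symmetry $z\mapsto-z$, its parameter is at most $\mu(E_t(q))/2<(r+\gamma)/2$. It therefore reaches $(r+2\gamma)M/4$ with probability at most $e^{-\gamma^2M/4}$. A union bound over $t$ and $t'$ proves the first claim.

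For the second claim, consider a simulated run. Answer the batch with $F^0$. Answer a local query $q$ with $y$ if $F'(q)=y$, and with $\omega$ otherwise. This run is determined by the attacker's coins, the first $M/2$ columns, row $y$, and the columns with $Z_{yj}=-1$. Condition on all of these.

Let $m$ be the number of remaining columns. They are independent and uniform subject to $z_y=+1$. For any simulated local query $x+\rho$ and any $t\ne y$, the count $G_{yt}(x+\rho)$ has conditional law $\mathrm{Bin}(m,\delta_t(\rho)/2)$. If $\delta_t(\rho)\ge2(r+3\gamma)$, the conditional probability that $F'(x+\rho)=t$ is thus at most

$$\Pr[\mathrm{Bin}(m,r+3\gamma)<(r+2\gamma)M/4].$$

Averaging over $m\sim\mathrm{Bin}(M/2,1/2)$ turns this bound into

$$\Pr\big[\mathrm{Bin}\big(M/2,(r+3\gamma)/2\big)<(r+2\gamma)M/4\big]\le e^{-\gamma^2M/4}.$$

If $F'$ and $F^0$ agree on the batch, the real and simulated runs make the same queries up to and including the first local query with a wrong label. Each batch query contributes at most $N^2e^{-\gamma^2M/4}$ to the exceptional probability, and each local query contributes at most $Ne^{-\gamma^2M/4}$. There are $Q+1$ queries in all. ∎

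## B Probability inequalities

**Lemma 5 (Hoeffding, Chernoff, Stirling).** *Let $S$ be a sum of $n$ independent $[0,1]$-valued variables.*

- *A deviation of $a$ from the mean in a given direction has probability at most $e^{-2a^2/n}$.*
- *A downward deviation of $a$ has probability at most $e^{-a^2/(2\mathbb ES)}$.*
- *If $\mathbb ES\le m$, then $\Pr[S\ge2m]\le e^{-m/3}$.*

*For $r\le p$, we have $\Pr[\mathrm{Bin}(M,p)<rM]\le e^{-MD(r\|p)}$. For fixed $r>0$, we have $\beta(p)\ge e^{-MD(r\|p)-O(\ln M)}$ uniformly in $p\in[r,1/2]$.*

**Lemma 6 (Hargé [Har04]).** *Let $\theta$ be a standard Gaussian vector. Let $X$ have the law of $\theta+v$ conditioned on a convex set of positive measure. Then $\mathbb E\,G(X-\mathbb EX)\le\mathbb E\,G(\theta)$ for every convex function $G$.*

**Lemma 7 (Zaitsev [Zai87]; see [BM06, (1.1)] for this form).** *There are absolute constants $C_1,C_2>0$ with the following property. Let $S$ be a sum of independent centered vectors in $\mathbb R^n$, each of norm at most $B$. For every $a>0$, there is a coupling of $S$ with a centered Gaussian vector $\tilde S$ of the same covariance such that*

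$$\Pr[|S-\tilde S|>a]\le C_1n^2\exp\big(-C_2a/(n^2B)\big).$$

**Lemma 8 (A case of the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6]).** *Let $\Psi(v)=\ln\mathbb Ee^{v|g|}$ for a standard normal $g$. For each $m$, let $X_{m1},\dots,X_{mm}$ be independent. Suppose that for every real $v$, $\ln\mathbb Ee^{vX_{mi}}\to\Psi(v)$ uniformly in $i$. Then for every $a\ge0$,*

$$\Pr\Big[\sum_iX_{mi}>am\Big]\ge\exp\Big(-m\sup_{v\ge0}\big(va-\Psi(v)\big)-o(m)\Big).$$
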